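# Block Stochastic Gradient Descent with a Fixed Difference Formula: Lower Bounds and Matching Constructions

Claude

*Autonomous unpublished manuscript*

Convergence theorems for finite-difference gradient descent usually send the increment to zero. This paper asks whether a good enough difference formula can make the iterates converge, to any point at all, with the increment held fixed. We allow every linear formula that has finitely many nodes and is exact on affine functions, evaluated in full or by unbiased sampling. The step sizes satisfy the Robbins–Monro conditions, and the objective is strongly convex on $\mathbb R^n$ with condition number at most $\kappa$.

For $\kappa\ge2$ and large $n$, the smallest formula that guarantees almost sure convergence has $(\kappa n)^{\Theta(n)}$ nodes. Thus even the $2^n$ nodes of simultaneous $\pm1$ perturbation are too few. We also measure how badly smaller formulas fail. For fixed $\kappa>1$ and any formula with $e^{o(n)}$ nodes, there is an objective on which the limit points of a run fill a torus of dimension $(1-o(1))\big(\frac{\kappa-1}{\kappa+1}\big)^2n$. This happens with high probability for initial points near the torus and small step sizes. The leading constant is sharp, and ordinary central differences attain it.

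## 1 Introduction

### 1.1 Brief Literature Review

Let $J:\mathbb R^n\to\mathbb R$ be a smooth, strongly convex function of which only noisy values are available. Kiefer and Wolfowitz [1] and Blum [2] replace its gradient by the vector with components

$$G_i(\theta)=\frac{J(\theta+ce_i)-J(\theta-ce_i)}{2c}.\tag{1}$$

Spall [3] perturbs all components at once, typically by random signs, and needs only two evaluations per step. In these papers the increment $c$ tends to zero, at the price of an unbounded noise variance.

Reddy and Vidyasagar [4] combine (1) with updates of a subset of the components, under the name BSGD, and state convergence under Blum's conditions. Their last experiment holds the increment constant, and they report oscillation. However, their test function is quadratic, so that (1) is exact. The experiment therefore leaves open whether a fixed increment can itself prevent convergence, and whether another formula would help.

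We do not use the proofs in [4]. Inequality (16) there fails for the Hessian $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ at $\theta=(1,-3)$ with $S=\{1\}$. The revised version of [4] treats uniformly sampled blocks by a different argument.

For a fixed increment, the closest general results are those of Ramaswamy and Bhatnagar [5] and of Tadić and Doucet [6]. They confine the iterates to a neighborhood of the minimizer, but do not determine whether the iterates settle inside it. The approximation errors of the common formulas are compared in [7]. Under a sharpness condition, a constant increment can suffice for exact convergence [8].

If the perturbation is uniform on a sphere [9] or Gaussian [10], the mean update is the gradient of a smoothed, strongly convex function. It then has a unique, globally attracting zero. These two methods use a continuum of nodes. We are not aware of an earlier lower bound on the number of nodes that convergence requires.

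### 1.2 Contributions of the Present Paper

A *formula* consists of a finite set $X\subset\mathbb R^n$ of *nodes* and of weights $w_x\in\mathbb R^n$, with

$$G(\theta)=\sum_{x\in X}w_xJ(\theta+x),\qquad \sum_xw_x=0,\qquad \sum_xw_xx^\top=I_n.\tag{2}$$

The two identities say that $G=\nabla J$ whenever $J$ is affine. Nothing else is assumed about the nodes or the size of the weights. Forward, central and higher-order differences are formulas, as are linear interpolation and regression on a fixed pattern.

For a randomized method, $G$ is the mean of the gradient estimate, and $X$ contains every offset that could be queried. For example, Spall's method with random signs has $X=\{-c,c\}^n$.

We prove lower bounds that hold for all formulas, and construct formulas that match them. The results are expressed in terms of

$$D=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2n.$$

1. If $\ln|X|=o(D)$, the set of limit points can have dimension $(1-o(1))D$. For (1), its dimension never exceeds $D$.
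2. If $n$ is large and $D\ge\ln^2n$, guaranteed convergence requires $(\kappa D)^{\Theta(D)}$ nodes, and this many suffice.
3. In the same range, it is necessary and sufficient to perturb $\Theta(D)$ components simultaneously.

By the second item, for fixed $\kappa>1$, a convergent formula implemented with polynomially many evaluations per step needs $\Omega(n\log n)$ random bits per step.

The main idea is that a strongly convex function can have, at every node, the value and gradient of a quadratic that is flat along a large subspace. The formula then sees no restoring force along that subspace. This already gives an exponential lower bound. The further factor $\ln D$ in the exponent comes from two facts. A small part of the nodes can always be ignored (Lemma 4), and a random projection contracts the remaining nodes more strongly than a union bound predicts (Lemma 5).

Several ingredients are borrowed. Lemma 2 is a form of the interpolation theorem of Wells [11]; see also [12]. Interpolation is used in [13] to make the heavy-ball method cycle. Random projections, and the combination of smoothing with a fine net, appear in [14]. The telescoping over scales in Lemma 5 follows the device by which Lee and Naor [15] save an iterated logarithm in Lipschitz extension.

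## 2 Lower and Upper Bounds for Fixed Difference Formulas

Fix $0<\mu<L$. An *objective* is a $C^2$ function satisfying

$$\mu I_n\le\nabla^2J(\theta)\le LI_n\quad\text{for all }\theta.\tag{3}$$

Put $\kappa=L/\mu$, $m=(L+\mu)/2$ and $\epsilon=(\kappa-1)/(\kappa+1)$. Then $D=\epsilon^2n$, and (3) reads $\|\nabla^2J-mI_n\|\le m\epsilon$. Unmarked norms of vectors and matrices are Euclidean and spectral.

A *run* of BSGD is an adapted process with deterministic $\theta_0$ and

$$\theta_{t+1}=\theta_t+\beta_t\,e_{S(t)}\circ y_{t+1}.$$

Here $e_{S(t)}$ is the indicator vector of the updated block and $\circ$ is the componentwise product. We assume that, for some constants $\rho>0$ and $d$,

$$E(e_{S(t)}\circ y_{t+1}\mid\mathcal F_t)=-\rho\,G(\theta_t),\qquad E(\|y_{t+1}\|^2\mid\mathcal F_t)\le d(1+\|\theta_t\|^2).\tag{4}$$

This covers centered measurement noise, and blocks that contain each index with the same probability $\rho$. It also covers noise-free full updates. The step sizes are positive and deterministic, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$.

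Let $\Lambda$ denote the set of limit points of $\{\theta_t\}$, and $\dim\Lambda$ its Hausdorff dimension. For $0<k<D$, define

$$Q(k)=k\ln\frac kD+(n-k)\ln\frac{n-k}{n-D}.$$

Throughout, $C=10^8$. This constant has not been optimized.

**Theorem 1.** *Consider any formula with at most $N$ nodes. Suppose an integer $k\ge2$ satisfies one of the following conditions.*

*(a) $k<D$ and $4\ln N\le Q(k)$.*

*(b) $k\le C^{-1}D\,N^{-C/D}-C\ln n$.*

*(c) Every node has at most $b$ nonzero components, and $2b<\epsilon^2\lfloor n/k\rfloor$.*

*Then there exist a $C^\infty$ objective $J$ and a smoothly embedded torus $\mathbb T$ of dimension $k-1$ such that every run satisfies*

$$\Pr\{\Lambda=\mathbb T\}\ge1-K\Big(\operatorname{dist}(\theta_0,\mathbb T)^2+\sum_t\beta_t^2\Big).\tag{5}$$

*The constant $K$ depends only on the formula, $J$, $\mathbb T$ and $d$.*

**Theorem 2.** *The following bounds hold almost surely, for every objective and every run.*

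*(i) For central differences (1), $\dim\Lambda\le D$.*

*(ii) Suppose $D\ge1$ and $0<\eta\le1$. There is a formula, independent of $J$, with at most $n(13/\eta)^{8D+1}$ nodes, each having at most $8D+1$ nonzero components, for which*

$$\dim\Lambda\le(\kappa+1)^2\eta^2D.$$

*In either case, if the bound is less than one, then $\{\theta_t\}$ converges.*

The formula in (ii) can be implemented with two function evaluations per step, and with an arbitrarily small increment.

To compare the theorems, call a formula *convergent* if every run on every objective converges almost surely. The limit need not be the minimizer. Let $N^*$ be the least number of nodes of a convergent formula. Let $\delta(N)$ be the infimum of those $\delta$ for which some formula with at most $N$ nodes guarantees $\dim\Lambda\le\delta$ almost surely, for all objectives and runs.

**Corollary 1.** *Suppose $N\ge2n$ and $D\ge1$. Then*

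$$D-\sqrt{8D\ln N}-2\le\delta(N)\le D,\tag{6}$$

$$C^{-1}D\,N^{-C/D}-C\ln n-2\le\delta(N)\le169(\kappa+1)^2D\,(N/n)^{-2/(8D+1)}.\tag{7}$$

*Moreover, there are absolute constants $n_0,c_1,c_2>0$ such that, whenever $n\ge n_0$ and $D\ge\ln^2n$,*

$$c_1D\ln(\kappa D)\le\ln N^*\le c_2D\ln(\kappa D).\tag{8}$$

If $\kappa\ge2$, then $n/9\le D<n$, and (8) becomes $N^*=(\kappa n)^{\Theta(n)}$. The statement about the number of perturbed components follows from Theorem 1(c) with $k=2$ and Theorem 2(ii).

## 3 Proofs

### 3.1 Some Preliminaries on Limit Sets and Interpolation

The first lemma is standard.

**Lemma 1.** *Almost surely, a run is bounded, and $\Lambda$ is nonempty, compact, connected, and invariant in both time directions under $\dot\theta=-G(\theta)$.*

*Proof.* By (2), the Jacobian of $G$ is
$$G'(\theta)=\sum_xw_x[\nabla J(\theta+x)-\nabla J(\theta)]^\top,$$
which is bounded. By Taylor's theorem, $\|G-\nabla J\|\le\mu R$, where $R=\frac\kappa2\sum_x\|w_x\|\|x\|^2$.

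Let $\theta^*$ be the minimizer, and put $W(\theta)=(\|\theta-\theta^*\|-R)_+^2$. This function has a Lipschitz gradient, and strong convexity gives $\langle\nabla W,G\rangle\ge0$. Hence (4) implies, for a constant $K_0$,
$$E(W(\theta_{t+1})\mid\mathcal F_t)\le(1+K_0\beta_t^2)W(\theta_t)+K_0\beta_t^2.$$
A nonnegative process satisfying such an inequality, with $\sum\beta_t^2<\infty$, converges almost surely [16]. So the run is bounded.

Write the recursion as $\theta_{t+1}=\theta_t+\rho\beta_t(-G(\theta_t)+\zeta_{t+1})$. The martingale $\sum\beta_t\zeta_{t+1}$ has almost surely summable conditional variances, so it converges. Benaïm's theorem [17] gives the stated properties of $\Lambda$ for any bounded recursion of this form with Lipschitz $G$, a convergent noise series, $\beta_t\to0$ and $\sum\beta_t=\infty$. ∎

A *jet* on a finite set is a family $\mathbf f=(f_x,h_x)_x$ of values $f_x\in\mathbb R$ and slopes $h_x\in\mathbb R^n$. For $x\ne x'$, put

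$$u_{xx'}=\frac{\|h_x-h_{x'}\|}{\|x-x'\|},\qquad s_{xx'}=\frac{4\big(f_x-f_{x'}-\frac12\langle h_x+h_{x'},x-x'\rangle\big)}{\|x-x'\|^2}.$$

Define the seminorms $\Delta_{xx'}(\mathbf f)=u_{xx'}+|s_{xx'}|$ and $\|\mathbf f\|=\max_{x\ne x'}\Delta_{xx'}(\mathbf f)$.

If a function satisfies $\|\nabla^2f\|\le M$, then its jet $(f(x),\nabla f(x))_x$ has $u_{xx'}\le M$ and $|s_{xx'}|\le2M$ by Taylor's theorem. Its seminorm is therefore at most $3M$. We need a converse that also prescribes the Hessian near the nodes.

**Lemma 2.** *If $\|\mathbf f\|<M$, there is a $C^\infty$ function $f$ with $\|\nabla^2f\|\le M$ such that, for every node $x$ and all sufficiently small $z$,*

$$f(x+z)=f_x+\langle h_x,z\rangle-\tfrac M2\|z\|^2.\tag{9}$$

*Proof.* Dividing by $M$, assume $M=1$. Put $p_x=(x+h_x)/2$ and $a_x=f_x/2+\|x\|^2/4$. Define
$$\ell_x(y)=a_x+\langle p_x,y-x\rangle+\tfrac12\|p_x\|^2,\qquad \Psi(v)=\min_y\Big\{\max_x\ell_x(y)+\tfrac12\|v-y\|^2\Big\}.$$
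The Moreau envelope $\Psi$ is convex and has a $1$-Lipschitz gradient. For $x'\ne x$, expansion gives
$$\begin{aligned}(\ell_x-\ell_{x'})(x-p_x)&=a_x-a_{x'}-\langle p_{x'},x-x'\rangle-\tfrac12\|p_x-p_{x'}\|^2\\&=\tfrac18\|x-x'\|^2\,(1+s_{xx'}-u_{xx'}^2)>0.\end{aligned}$$
Therefore, for $v$ near $x$, the minimum is attained at $y=v-p_x$, and $\Psi(v)=a_x+\langle p_x,v-x\rangle$.

Convolve $\Psi$ with a smooth, even probability density of small support. The result $\tilde\Psi$ satisfies $0\le\nabla^2\tilde\Psi\le I_n$ and equals $\Psi$ near each node. The function $f(v)=2\tilde\Psi(v)-\frac12\|v\|^2$ has the required properties. ∎

### 3.2 Proof of Theorem 1

For a jet on $X$, put $U(\mathbf f)=\sum_xw_xh_x^\top$. For an $n\times n$ matrix $A$, define

$$\|A\|_w=\inf\{\|\mathbf f\|:U(\mathbf f)=A\}.$$

This is finite, since the slopes $h_x=A^\top x$ give $U(\mathbf f)=A$. It is a norm, since $\sum_xw_x=0$ implies that $\|U(\mathbf f)\|$ is bounded by a constant times $\|\mathbf f\|$.

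Let $P$ be an orthogonal projection, and let $\mathbf f_P$ be the jet of $\frac12\langle x,Px\rangle$. Then $U(\mathbf f_P)=P$, and every $s_{xx'}$ vanishes. Consequently

$$\|P\|_w\le\|\mathbf f_P\|=\max_{x\ne x'}\frac{\|P(x-x')\|}{\|x-x'\|}\le1.\tag{10}$$

The next lemma reduces the theorem to finding a projection of small norm.

**Lemma 3.** *If an orthogonal projection $P$ of rank $k\ge2$ satisfies $\|P\|_w<\epsilon$, then the conclusion of Theorem 1 holds.*

*Proof.* Choose a jet with $U(\mathbf f)=-P$ and $\|\mathbf f\|<M<\epsilon$, and take $f$ from Lemma 2. Put
$$J_0(\theta)=m\big(\tfrac12\|\theta\|^2+f(\theta)\big)-\langle v,\theta\rangle.$$
Insert (9) into (2). The terms in $\|\theta\|^2$ cancel because $\sum_xw_x=0$, and $v$ can be chosen to cancel the constant term. Thus the formula applied to $J_0$ gives $m(I_n-P)\theta$ on an open ball $B$ about the origin. Shrink $B$ so that its translates by the nodes are disjoint.

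For any smooth vector field $F$ with compact support in $B$, define
$$J(\theta)=J_0(\theta)-\tau\sum_{x\in X}\langle x,F(\theta-x)\rangle.$$
Since $M<\epsilon$, this function satisfies (3) for small $\tau>0$. By (2) and the disjointness of the translates,

$$G(\theta)=m(I_n-P)\theta-\tau F(\theta),\qquad\theta\in B.\tag{11}$$

We now choose $F$. The torus of dimension $k-1$ embeds in $\mathbb R^k$: start with a circle and repeatedly form a hypersurface of revolution. Place a copy $\mathbb T$ in $B\cap\operatorname{range}P$. Let $Y$ be the tangent field on $\mathbb T$ of a linear flow with rationally independent frequencies, so that every orbit is dense.

Let $\Pi$ be the nearest-point map onto $\mathbb T$, and let $W=\operatorname{dist}(\cdot,\mathbb T)^2$. For small $r>0$, the set $\{W\le r\}$ lies in $B$, and $\Pi$ is smooth near it. Choose $F$ equal to $Y(\Pi\theta)-(\theta-\Pi\theta)$ on this set. There $\nabla W=2(\theta-\Pi\theta)$ is normal to $\mathbb T$, so

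$$\langle\nabla W,G\rangle=2m\|(I_n-P)\theta\|^2+2\tau W\ge2\tau W.\tag{12}$$

Take a smooth nondecreasing function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[r,\infty)$. Then $\tilde W=\chi(W)$ has a bounded Hessian, and $\langle\nabla\tilde W,G\rangle\ge0$ everywhere. Let $T$ be the first time at which $W(\theta_t)\ge r$. Before $T$ the iterates lie in a fixed compact set. Hence (4) and Taylor's theorem give, for a constant $K_1$,
$$\Pr\{T\le t\}\le E\,\tilde W(\theta_{t\wedge T})\le\tilde W(\theta_0)+K_1\sum_s\beta_s^2.$$
Since $\tilde W$ is at most a constant times $W$, the probability that $T=\infty$ is at least the right side of (5).

On that event, $\Lambda\subset\{W\le r\}$. By the invariance in Lemma 1, the derivative of $W$ along the flow vanishes at a point where $W$ is largest on $\Lambda$. So (12) forces $\Lambda\subset\mathbb T$. On $\mathbb T$ we have $-G=\tau Y$, whose orbits are dense. Since $\Lambda$ is nonempty, closed and invariant, $\Lambda=\mathbb T$. ∎

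The bound (10) requires $P$ to contract every pair of nodes. We show next that some nodes may be ignored, however large their weights are.

**Lemma 4.** *There is a probability measure $\nu$ on $X$, depending only on the formula, with the following property. If an orthogonal projection $P$ is $(\epsilon/8)$-Lipschitz on $X'\subset X$, and $\nu(X\setminus X')\le\epsilon/(6n^2)$, then $\|P\|_w<\epsilon$.*

*Proof.* By Auerbach's lemma, there are linear functionals $\phi_1,\dots,\phi_{n^2}$, of norm one with respect to $\|\cdot\|_w$, such that $\|A\|_w\le\sum_i|\phi_i(A)|$ for all $A$. Each satisfies $|\phi_i(U(\mathbf f))|\le\max\Delta_{xx'}(\mathbf f)$.

The dual of a finite $\ell_\infty$-sum of normed spaces is the $\ell_1$-sum of their duals. So the Hahn–Banach theorem bounds $|\phi_i(U(\mathbf f))|$ by a fixed convex combination of the $\Delta_{xx'}(\mathbf f)$. Averaging over $i$ gives a probability vector $(\lambda_{xx'})$ such that
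$$\|U(\mathbf f)\|_w\le n^2\sum_{x\ne x'}\lambda_{xx'}\Delta_{xx'}(\mathbf f)\quad\text{for all }\mathbf f.$$
Let $\nu$ be the average of its two marginals. Then every jet that vanishes on $X'$ satisfies

$$\|U(\mathbf f)\|_w\le2n^2\,\nu(X\setminus X')\,\|\mathbf f\|.\tag{13}$$

The restriction of $\mathbf f_P$ to $X'$ has seminorm at most $\epsilon/8$. Interpolate it by Lemma 2 with $M=\epsilon/6$, and let $\mathbf f'$ be the jet of the interpolant on all of $X$. Then $\|\mathbf f'\|\le\epsilon/2$. The difference $\mathbf f_P-\mathbf f'$ vanishes on $X'$ and has seminorm less than $3/2$. By (13),
$$\|P\|_w\le\|\mathbf f'\|+\|U(\mathbf f_P-\mathbf f')\|_w<\frac\epsilon2+\frac\epsilon3\cdot\frac32=\epsilon.\qquad∎$$

A union bound shows that a Gaussian linear functional is typically $O(\sqrt{\ln N})$-Lipschitz on $N$ points. The next lemma improves on this by discarding each point with small probability.

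**Lemma 5.** *Let $X\subset\mathbb R^n$ have $N\ge2$ points, let $q\ge2$, and let $j\ge1$ be an integer. For a standard Gaussian vector $g$, there is a subset $X_g\subset X$ such that $\Pr\{x\notin X_g\}\le4e^{-q}\ln N$ for each $x\in X$, and*

$$|\langle g,x-x'\rangle|\le\Big(40\sqrt{\frac{\ln N}{j}}+15\cdot2^j\sqrt q\Big)\|x-x'\|\quad\text{for all }x,x'\in X_g.\tag{14}$$

*Proof.* For $x\in X$ and $\sigma\in2^{\mathbb Z}$, put
$$Z_x(\sigma)=\sum_{y\in X}e^{-\|y-x\|^2/\sigma^2},\qquad H_x(\sigma)=\ln\frac{Z_x(2\sigma)}{Z_x(\sigma)}\ge0.$$
Since $Z_x$ increases from $1$ to $N$,

$$\sum_{\sigma\in2^{\mathbb Z}}H_x(\sigma)=\ln N.\tag{15}$$

*Step 1: one point and one scale.* Fix $x$ and $\sigma$, and write $H=H_x(\sigma)$. Let $\mathsf A$ denote averaging over $z=(y-x)/\sigma$, $y\in X$, with weights proportional to $e^{-\|z\|^2}$. Then $\mathsf Ae^{3\|z\|^2/4}=e^H$. Define
$$\psi(g)=\psi_{x,\sigma}(g)=\ln\mathsf Ae^{\langle g,z\rangle}.$$

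Jensen's inequality gives $\|\mathsf Az\|^2\le4H/3$ and $\psi(g)\ge\langle g,\mathsf Az\rangle$. Hence $Ee^{-\psi}\le e^{2H/3}$. The vector $\nabla\psi(g)$ is the mean of $z$ after the weights are tilted by $e^{\langle g,z\rangle}$. So Jensen's inequality also gives
$$e^{\|\nabla\psi(g)\|^2/4}\le e^{-\psi(g)}\,\mathsf Ae^{\langle g,z\rangle+\|z\|^2/4}.$$
The last factor has expectation $e^H$. Taking square roots and using the Cauchy–Schwarz inequality, we get

$$Ee^{\|\nabla\psi(g)\|^2/8}\le e^{H/3+H/2}\le e^H.\tag{16}$$

The Maurey–Pisier inequality [18] states that
$$E\Phi(\psi-E\psi)\le E\Phi\big(\tfrac\pi2\langle\nabla\psi(g),g'\rangle\big)$$
for convex $\Phi$ and smooth Lipschitz $\psi$, where $g'$ is an independent copy of $g$. Put $\alpha=q/(H+q)\le1$. With (16) and Jensen's inequality, it yields

$$E\cosh\Big(\frac{\sqrt\alpha}{\pi}(\psi-E\psi)\Big)\le Ee^{\alpha\|\nabla\psi\|^2/8}\le e^{\alpha H}.\tag{17}$$

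If $V\ge1$ and $EV\le e^a$, then Markov's inequality applied to $V-1$ gives $\Pr\{V>2e^{a+q}\}\le ae^{-q}$. Apply this to (16) and (17), and use $\alpha H+q+\ln4\le3q$. Outside an event of probability at most $4He^{-q}$, we obtain for both signs

$$\|\nabla\psi(\pm g)\|\le4\sqrt{H+q},\qquad|\psi(\pm g)-E\psi|\le10\sqrt{q(H+q)}.\tag{18}$$

Let $X_g$ consist of those $x$ for which (18) holds at every scale. By (15), $\Pr\{x\notin X_g\}\le4e^{-q}\ln N$.

*Step 2: a pair of retained points.* Let $x\ne x'$ belong to $X_g$. There are exactly $j$ scales for which $\ell=\|x-x'\|/\sigma$ lies in $[\sqrt q,2^j\sqrt q)$. By (15), one of them satisfies $H_x(\sigma)+H_{x'}(\sigma)\le2(\ln N)/j$. Rescale $X$ so that this $\sigma$ equals one, and put $\lambda=\sqrt{q+2(\ln N)/j}$.

Define
$$\varphi_\pm(v)=\ln\sum_{y\in X}\exp\big(\pm\langle g,y\rangle-\|y-v\|^2\big).$$
For $v\in\{x,x'\}$,
$$\varphi_\pm(v)=\pm\langle g,v\rangle+\ln Z_v(1)+\psi_{v,1}(\pm g),\qquad\nabla\varphi_\pm(v)=2\nabla\psi_{v,1}(\pm g).$$
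The functions $\varphi_\pm(v)+\|v\|^2$ are convex. Their tangent inequalities at $x$ and at $x'$, together with (18), give
$$|\varphi_\pm(x)-\varphi_\pm(x')|\le8\lambda\ell+\ell^2.$$
By (18) again, $\frac12(\varphi_+-\varphi_-)(v)$ differs from $\langle g,v\rangle$ by at most $10\lambda\sqrt q$ at both points. Therefore
$$|\langle g,x-x'\rangle|\le8\lambda\ell+\ell^2+20\lambda\sqrt q\le(28\lambda+2^j\sqrt q)\,\ell.$$
This implies (14), because $28\sqrt2<40$ and $28+2^j\le15\cdot2^j$. ∎

*Proof of Theorem 1.* Conditions (a) and (b) persist when $N$ decreases, so assume $N=|X|$. Note that $N\ge2$ by (2). By Lemma 3, it suffices to find $P$ of rank $k$ with $\|P\|_w<\epsilon$.

**Case (a).** For a uniformly random projection of rank $k<D$ and a fixed unit vector $z$, Lemma 2.2 of [19] states that
$$\Pr\{\|Pz\|^2\ge D/n\}\le\Big(\frac Dk\Big)^{k/2}\Big(\frac{n-D}{n-k}\Big)^{(n-k)/2}=e^{-Q(k)/2}.$$
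This is at most $N^{-2}$. There are fewer than $N^2$ pairs of nodes, so for some $P$ the maximum in (10) is less than $\epsilon$.

**Case (b).** Put $C_0=10^7$, $j=\lceil C_0(\ln N)/D\rceil$ and $q=4^{-j}D/C_0$. Condition (b) gives
$$q\ge\frac{D\,N^{-2C_0/D}}{4C_0}\ge2k+2C\ln n.$$
It also gives $n\ge D\ge Ck$ and $N^{C/D}\le D$. In particular, $\epsilon\ge n^{-1/2}$ and $\ln N\le n^2$. The Lipschitz constant in (14) is at most $55\sqrt{D/C_0}<\sqrt D/32$.

Let $\Gamma$ be a $k\times n$ standard Gaussian matrix. Take a $\frac12$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. Let $X'$ be the intersection of the sets $X_{\Gamma^\top u}$ as $u$ ranges over the net. Then $\Gamma$ is $(\sqrt D/16)$-Lipschitz on $X'$. For the measure of Lemma 4,
$$E\,\nu(X\setminus X')\le5^k\cdot4e^{-q}\ln N\le4n^{2-2C}\le\frac{\epsilon}{12n^2}.$$
So $\nu(X\setminus X')\le\epsilon/(6n^2)$ with probability at least $1/2$.

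The least singular value of $\Gamma$ is at least $\sqrt n-\sqrt k-s$ with probability at least $1-e^{-s^2/2}$ [20]. With $s=2$, this lower bound exceeds $\sqrt n/2$. Fix a matrix $\Gamma$ for which both events occur, and let $P$ project onto its row space. Then $\|Pz\|\le2\|\Gamma z\|/\sqrt n$ for all $z$. Hence $P$ is $(\epsilon/8)$-Lipschitz on $X'$, and Lemma 4 applies.

**Case (c).** Take $k$ disjoint sets of $\lfloor n/k\rfloor$ indices, and let $P$ project onto the span of their indicator vectors. A difference $z$ of two distinct nodes has at most $2b$ nonzero components. By the Cauchy–Schwarz inequality,
$$\|Pz\|^2\le\frac{2b}{\lfloor n/k\rfloor}\|z\|^2<\epsilon^2\|z\|^2.$$
Now use (10). ∎

### 3.3 Proof of Theorem 2

We use the dimension bound of Douady and Oesterlé [21], in its form for differential equations [22].

**Lemma 6.** *Let $\Lambda$ be a compact invariant set of $\dot\theta=-G(\theta)$, where $G$ is $C^1$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the symmetric part of $G'$. Suppose that, for some integer $0\le l<n$ and some $s\in(0,1]$,*
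$$\lambda_1+\dots+\lambda_l+s\lambda_{l+1}>0\quad\text{on }\Lambda.$$
*Then $\dim\Lambda\le l+s$.*

*Proof of Theorem 2.* Write $J=m(\frac12\|\cdot\|^2+\epsilon f)$, so that $\|\nabla^2f\|\le1$. By (2),
$$G'(\theta)=m(I_n+\epsilon U),\qquad U=\sum_xw_x\nabla f(\theta+x)^\top.$$
Suppose that at every $\theta$ there is a decomposition

$$U=U_0+U_1,\qquad\|U_0\|\le a<1/\epsilon,\qquad\|U_1\|_F\le\eta\sqrt n,\tag{19}$$

where $\|\cdot\|_F$ is the Frobenius norm. Put $r=l+s$. The eigenvalue sum in Lemma 6 equals $\operatorname{tr}(G'A)$ for a matrix $A\ge0$ with $\operatorname{tr}A=r$ and $\|A\|_F^2\le r$. It is therefore at least $m\big((1-\epsilon a)r-\eta\sqrt{rD}\big)$. Lemmas 1 and 6 give

$$\dim\Lambda\le\frac{\eta^2D}{(1-\epsilon a)^2},\tag{20}$$

the bound being trivial if its right side is at least $n$.

For central differences, row $i$ of $U$ is $[\nabla f(\theta+ce_i)-\nabla f(\theta-ce_i)]^\top/(2c)$, which has norm at most one. Thus (19) holds with $a=0$ and $\eta=1$. This proves (i).

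For (ii), let $p=\max\{1,\lfloor1/(4\epsilon^2)\rfloor\}$. Then $1/(8\epsilon^2)\le p\le n$, and

$$1-\epsilon\sqrt p\ge\min\{\tfrac12,1-\epsilon\}\ge\frac1{\kappa+1}.\tag{21}$$

Partition the indices into $p$ nonempty blocks of size at most $\lceil n/p\rceil\le8D+1$.

Consider a block $S$ of size $b$, and let $u$ be uniform on the unit sphere of $\mathbb R^S\subset\mathbb R^n$. Obtain $[u]$ by rounding each component away from zero to a multiple of $\eta/\sqrt b$. Then $\|[u]-u\|\le\eta$, and $\gamma:=E\langle u,[u]\rangle\ge1$. For any fixed $c>0$, define the components of $G$ in $S$ by

$$G_S(\theta)=\frac b{c\gamma}\,E\big[u\,J(\theta+c[u])\big].\tag{22}$$

Rounding commutes with signed permutations of the components, so $E(u[u]^\top)$ is $\gamma/b$ times the identity on $\mathbb R^S$. Together with $Eu=0$, this shows that (22) defines a formula. To implement it, draw $S$ uniformly, draw $u$, and use the symmetric difference of the values at $\theta\pm c[u]$. This gives (4) with $\rho=1/p$.

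To count the nodes, center a cube of side $\eta/\sqrt b$ at each value of $[u]$. These cubes have disjoint interiors and lie in the ball of radius $3$, whose volume is at most $(3\sqrt{2\pi e/b})^b$. So each block contributes at most $(13/\eta)^b$ nodes.

The rows of $U$ indexed by $S$ are
$$\frac b{c\gamma}E\big[u\,\nabla f(\theta+cu)^\top\big]+\frac b\gamma E\big[u\,\Xi^\top\big],\qquad\Xi=\frac{\nabla f(\theta+c[u])-\nabla f(\theta+cu)}c.$$
By the divergence theorem, the first term is $1/\gamma$ times the corresponding rows of an average of $\nabla^2f$ over a ball in $\theta+\mathbb R^S$. Its norm is at most one. For the second term, $\|\Xi\|\le\eta$, and the variables $\sqrt b\,u_i$, $i\in S$, are orthonormal. By Bessel's inequality, its squared Frobenius norm is at most $b\eta^2$.

Stacking the $p$ blocks gives (19) with $a=\sqrt p$. Now (20) and (21) prove (ii).

Finally, a nonempty connected set of Hausdorff dimension less than one is a single point. By Lemma 1, the run then converges. ∎

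### 3.4 Proof of Corollary 1

The right side of (5) is positive for a suitable run. So whenever Theorem 1 applies, the formula is not convergent and cannot guarantee a dimension below $k-1$.

The inequality $\ln x\ge1-1/x$ gives
$$Q(k)\ge D-k-k\ln\frac Dk=\int_k^D\Big(1-\frac ks\Big)ds\ge\frac{(D-k)^2}{2D}.$$
Hence (a) holds for $k=\lfloor D-\sqrt{8D\ln N}\rfloor$ if this is at least two. Otherwise the lower bound in (6) is trivial. The upper bound in (6) is Theorem 2(i).

The lower bound in (7) follows from (b) in the same way. For the upper bound, apply Theorem 2(ii) with $\eta=13(N/n)^{-1/(8D+1)}$. If this number exceeds one, use (6) instead.

For (8), the choice $\eta=1/(2(\kappa+1)\sqrt D)$ gives a convergent formula. Thus
$$\ln N^*\le\ln n+(8D+1)\ln\big(26(\kappa+1)\sqrt D\big)=O(D\ln(\kappa D)).$$

Conversely, a convergent formula with $N$ nodes must violate (b) with $k=2$. Since $\ln n\le\sqrt D$, this gives $N^{C/D}\ge\sqrt D/(2C^2)$. So $\ln N=\Omega(D\ln D)$ for large $n$, which suffices if $\kappa\le16$.

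If $\kappa>16$, we also use the failure of (a) with $k=2$. Since $1/(1-\epsilon^2)\ge\kappa/4$,
$$4\ln N>Q(2)\ge(n-2)\ln\frac\kappa4-2\ln n-1\ge\frac n4\ln\kappa$$
for large $n$. Averaging the two lower bounds proves (8). ∎

## 4 Numerical Values of the Bounds

Condition (b) is informative only in very high dimension, but (a) applies at ordinary sizes. The experiments in [4] use $n=1000$ and $\kappa=100$, for which $D\approx960.8$. The table evaluates (a) for these parameters; no simulation is involved.

| Formula | $N$ | $4\ln N$ | $k$ | $Q(k)$ | Dimension of $\mathbb T$ |
|---|---|---|---|---|---|
| Central differences | $2000$ | 30.4 | 901 | 33.8 | 900 |
| Simultaneous $\pm1$ perturbation | $2^{1000}$ | 2772.6 | 61 | 2813.9 | 60 |
| Any formula of this size | $2^{1160}$ | 3216.2 | 2 | 3218.0 | 1 |

Thus the worst-case limit set for central differences has dimension between 900 and 961. No formula with at most $2^{1160}$ nodes is convergent on this class of objectives.

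## 5 Conclusions

For large $n$ and fixed $\kappa>1$, the vanishing increment in the convergence theory of BSGD cannot be replaced by a fixed formula of moderate size, even if convergence to a biased point is accepted. Higher order and better directions do not reduce the leading term $D$ of the worst-case dimension while the number of nodes is subexponential. Convergence is recovered with $n^{\Theta(n)}$ nodes, by finely rounded spherical perturbations on blocks of size $\Theta(D)$.

The counterexamples are local. Their tori lie inside the usual bias neighborhood of the minimizer, and we have shown that they are reached from nearby initial points with small step sizes. The lower bounds do not cover formulas that vary with time or depend nonlinearly on the function values. The leading constant in (6) is exact, while the best constants in (7) and (8) remain open.
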